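# Timing Channels with Identical Quanta: A Short Proof of the Capacity Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Identical quanta are launched before a deadline, suffer i.i.d. delays, and are observed only through their sorted arrival times. Rose, Mian and Song obtained a lower bound on the limiting maximum mutual information per quantum when the delays are exponential. We give a short proof of their bound, which applies to every delay density with finite mean. It uses a product formula, the nonnegativity of relative entropy and the Poisson limit of the binomial distribution. For exponential delays and the launch distribution they chose, the same product formula also recovers their exact expression for a finite number of quanta.*

## 1 Introduction

A cell can send a message by choosing when to release its signaling molecules. Random transit times blur the message, and because the molecules are identical, the receiver cannot tell which release produced which arrival. Rose, Mian and Song [1] modeled this situation as a relative of the queueing channel of Anantharam and Verdú [2].

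Let quanta be launched at rate $\rho$, let the mean first-passage time be $1/\lambda$, and put $\chi=\lambda/\rho$. The main result of [1], its Theorem 8, says that for exponential first passage the capacity in nats per quantum satisfies

$$
C_q\ \ge\ \log\chi+e^{-1/\chi}\sum_{k=2}^{\infty}\chi^{-k}(k\chi-1)\frac{\log k!}{k!}. \tag{1}
$$

The proof in [1] writes the mutual information in terms of the entropy of the sorting permutation. It computes that entropy from the order statistics of the launch times and a series of binomial sums, inserts the launch distribution that is optimal for one quantum, and passes to the limit. The later treatment by Rose and Mian states the bound more compactly, again for exponential first passage [3, Theorem 14], and retains the order-statistic calculation [4, Section V]. These are the closest earlier proofs that we know.

Here we make two changes. First, we launch uniformly and bound the uncertainty of the launches given the arrivals, so that no output entropy or optimal input is needed. Second, we index the factors in the count of admissible permutations by the *label* of a quantum instead of its *rank* in launch order. The factors then have a common distribution, which can be read off directly. The resulting proof gives (1) for every first-passage density with mean $1/\lambda$. To our knowledge that extension is new.

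The individual ingredients are known. The product formula appears in [1] and is the classical count of rook placements on a Ferrers board [5, Section 2.4]; we reprove it. Replacing a posterior by a trial density is a standard way to bound mutual information [6], which Eckford applied to molecular channels [7, Theorem 4]. The use of an exponential likelihood for non-exponential delays follows work on the single-server queue [2, 8]. The Poisson limit is the classical occupancy calculation for the $M/G/\infty$ queue.

Section 2 fixes the model, and Sections 3 and 4 contain the whole proof of (1). Section 5, which that proof does not need, recovers the exact finite formula from which [1] started.

## 2 Problem Definition

We use the model of [1]. The launch times of $M$ quanta form a vector $\mathbf T\in[0,\tau]^M$. Quantum $m$ arrives at time

$$
S_m=T_m+D_m .
$$

The $D_m$ are i.i.d. and independent of $\mathbf T$, with a density $g$ on $[0,\infty)$ and finite mean $1/\lambda$. We write $\bar G(y)=\Pr(D_m\ge y)$, so that $\int_0^\infty\bar G(y)\,dy=1/\lambda$. The receiver sees $\vec{\mathbf S}$, the increasing rearrangement of $\mathbf S$. Logarithms are natural.

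For a launch rate $\rho>0$, set $\tau=M/\rho$ and

$$
C_q(M)=\frac1M\sup I(\vec{\mathbf S};\mathbf T),
$$

where the supremum is over all launch distributions on $[0,\tau]^M$. In [1], $C_q$ is defined as the limit of $C_q(M)$. We put $C_q=\liminf_{M\to\infty}C_q(M)$, so that our bound applies to that limit without relying on its existence.

## 3 Mutual Information Between $\mathbf T$ and $\vec{\mathbf S}$

### 3.1 Admissible Permutations

Call a permutation $\pi$ *admissible* for $(\mathbf s,\mathbf t)$ if $s_{\pi(m)}\ge t_m$ for every $m$. Let $N(\mathbf s,\mathbf t)$ be the number of admissible permutations. Rearranging $\mathbf s$ does not change this number, so we may write $N=N(\mathbf S,\mathbf T)=N(\vec{\mathbf S},\mathbf T)$.

Order the quanta by launch time, breaking ties by label. Let $K_m$ count the earlier quanta still in flight when quantum $m$ is launched:

$$
K_m=\#\{j:\ j\text{ precedes }m\text{ and }S_j\ge T_m\}.
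$$

Build an admissible permutation by assigning arrivals to launches, from the last launch to the first. Suppose that $r$ quanta follow $m$. Exactly $r+1+K_m$ arrivals occur at or after $T_m$: those of the $r$ later quanta, that of $m$ itself, and the $K_m$ just counted. The $r$ arrivals already assigned are all among these. Hence $1+K_m$ choices remain, whatever the previous choices were. This proves:

**Lemma 1.** *For any launch distribution,*

$$
N=\prod_{m=1}^M(1+K_m).
$$

### 3.2 Uniform IID $\mathbf T$

Given arrival times $\mathbf s$, one can guess the launch times by shuffling $\mathbf s$ uniformly and subtracting independent exponential variables of mean $1/\lambda$. The guess has the following probability density in $\mathbf t\in\mathbb R^M$:

$$
\begin{aligned}
q(\mathbf t\mid\mathbf s)
&=\frac1{M!}\sum_{\pi}\prod_{m=1}^M\lambda e^{-\lambda(s_{\pi(m)}-t_m)}\,\mathbf 1\{s_{\pi(m)}\ge t_m\}\\
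&=\frac{\lambda^M}{M!}\,e^{-\lambda\sum_m(s_m-t_m)}\,N(\mathbf s,\mathbf t).
\end{aligned}
$$

Sorting preserves sums, so $\sum_m(\vec S_m-T_m)=\sum_m D_m$, which has mean $M/\lambda$. Therefore, for any launch distribution,

$$
E\big[\log q(\mathbf T\mid\vec{\mathbf S})\big]=M\log\frac{\lambda}{e}-\log M!+E[\log N]. \tag{2}
$$

Every term is finite because $1\le N\le M!$.

Now take the $T_m$ i.i.d. and uniform on $[0,\tau]$, so that $\mathbf T$ has density $\tau^{-M}$. Then

$$
I(\vec{\mathbf S};\mathbf T)
=M\log\tau+E\big[\log f_{\mathbf T\mid\vec{\mathbf S}}(\mathbf T\mid\vec{\mathbf S})\big]
\ \ge\ M\log\tau+E\big[\log q(\mathbf T\mid\vec{\mathbf S})\big],
$$

since the difference between the two sides is the average relative entropy of the true posterior with respect to $q$.

The pairs $(T_m,D_m)$ are i.i.d. and ties have probability zero, so the $K_m$ are identically distributed. Lemma 1 thus gives $E[\log N]=M\,E[\log(1+K_1)]$. Substituting into (2), we obtain:

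**Lemma 2.** *For i.i.d. uniform launches on $[0,\tau]$ and any first-passage density with mean $1/\lambda$,*

$$
\frac1M I(\vec{\mathbf S};\mathbf T)\ \ge\ \log\frac{\lambda\tau}{e}-\frac{\log M!}{M}+E[\log(1+K_1)]. \tag{3}
$$

## 4 Lower Bound on Channel Capacity

Let $\tau=M/\rho$ and $M\to\infty$. Since $\lambda\tau=\chi M$ and $\log M!=M\log(M/e)+o(M)$, the first two terms on the right of (3) together tend to $\log\chi$.

For the last term, fix $x\in(0,1)$ and condition on $T_1=x\tau$. Each of the other $M-1$ quanta is in flight at that time, independently of the rest, with probability

$$
p=\frac1\tau\int_0^{x\tau}\bar G(y)\,dy .
$$

So $K_1$ is conditionally binomial, with mean $(M-1)p\to\rho/\lambda=1/\chi$. Its conditional distribution therefore tends to that of a Poisson variable $L$ with mean $1/\chi$. By Fatou's lemma,

$$
\begin{aligned}
\liminf_{M\to\infty}E[\log(1+K_1)]
&=\liminf_{M\to\infty}\int_0^1\sum_{k\ge0}\Pr(K_1=k\mid T_1=x\tau)\log(1+k)\,dx\\
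&\ge E[\log(1+L)].
\end{aligned}
$$

Finally, the weights $w_k=\Pr(L=k)=e^{-1/\chi}\chi^{-k}/k!$ satisfy $w_{k-1}=k\chi\,w_k$. Hence

$$
E[\log(1+L)]=E[\log (L+1)!]-E[\log L!]=\sum_{k\ge2}(k\chi-1)\,w_k\log k!,
$$

where both expectations are finite because $\log k!\le k^2$. This is the series in (1), and the proof of the main theorem is complete.

**Theorem 1 [$C_q$ lower bound under a launch deadline].** *Let $\mathbf T\in[0,M/\rho]^M$, and let the first-passage times be i.i.d. with any density of finite mean $1/\lambda$. If $\chi=\lambda/\rho$ and $L$ is Poisson with mean $1/\chi$, then*

$$
C_q\ \ge\ \log\chi+E[\log(1+L)]
\ =\ \log\chi+e^{-1/\chi}\sum_{k=2}^{\infty}\chi^{-k}(k\chi-1)\frac{\log k!}{k!}.
$$

The exponential case is Theorem 8 of [1]. Since $E[\log(1+L)]$ and mutual information are nonnegative, we also obtain Theorem 6 of [1]: $C_q\ge\max\{\log\chi,0\}$ for every such density. The original proof of that statement assumed that exponential first passage minimizes the single-quantum capacity under a deadline. That claim was later withdrawn [4, Theorem 2], and it plays no part here.

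## 5 Special Case: Exponential First Passage with Finite $M$

Let $g(y)=\lambda e^{-\lambda y}$ for $y\ge0$, and put

$$
p_1=\frac{e}{e+\lambda\tau},\qquad p_2=\frac1{e+\lambda\tau}.
$$

As in [1], take the launches i.i.d. with distribution

$$
f_T(t)=p_2\,\delta(t)+\lambda p_2\,\mathbf 1\{0<t<\tau\}+(e-1)p_2\,\delta(t-\tau). \tag{4}
$$

For one quantum and $0<t\le\tau$,

$$
\Pr(T<t\le S)=p_2e^{-\lambda t}+\int_0^t\lambda p_2e^{-\lambda(t-y)}\,dy=p_2. \tag{5}
$$

Adding the atom at $\tau$ gives $\Pr(S\ge\tau)=p_1$. A quantum in flight arrives at rate $\lambda$, so $f_S(s)=\lambda p_2$ on $(0,\tau)$ and $f_S(s)=\lambda p_2e^{1-\lambda(s-\tau)}$ for $s>\tau$. The exponent $1-\lambda(S-\tau)$ has mean zero given $S>\tau$. The differential entropy of one arrival is therefore $h(S)=-\log(\lambda p_2)$.

Let $\Omega$ be the permutation that sorts $\mathbf S$. Given $\mathbf T=\mathbf t$, all admissible rearrangements of a sorted vector $\mathbf s$ have the same density, and all others have density zero. Thus $\Omega$ is uniform on $N$ values given $(\vec{\mathbf S},\mathbf T)$, and

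$$
H(\Omega\mid\vec{\mathbf S},\mathbf T)=E[\log N].
$$

On sorted vectors, $\vec{\mathbf S}$ has conditional density $M!\,q(\mathbf t\mid\mathbf s)$ and unconditional density $M!\prod_m f_S(s_m)$. Taking the expected logarithm of their ratio and using (2), we find

$$
I(\vec{\mathbf S};\mathbf T)=M\log\Big(1+\frac{\lambda\tau}{e}\Big)-\log M!+E[\log N]. \tag{6}
$$

To evaluate $E[\log N]$, divide the factors in Lemma 1 into three groups.

- **Launches at $0$.** If there are $A$ of these, their factors are $1,2,\dots,A$, with product $A!$.
- **Launches at $\tau$.** Let $Z_2=\#\{j:T_j<\tau\le S_j\}$ and $Z_1=\#\{j:S_j\ge\tau\}$. The factors are $Z_2+1,\dots,Z_1$, with product $Z_1!/Z_2!$.
- **Launches in $(0,\tau)$.** Each quantum belongs to this group with probability $\lambda\tau p_2$. Given its launch time, (5) shows that its factor is distributed as $1+J$, where $J\sim\mathrm{Bin}(M-1,p_2)$.

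Here $Z_1\sim\mathrm{Bin}(M,p_1)$, while $A$ and $Z_2$ are both $\mathrm{Bin}(M,p_2)$. The terms $E[\log A!]$ and $E[\log Z_2!]$ cancel, leaving

$$
E[\log N]=E[\log Z_1!]+M\lambda\tau p_2\,E[\log(1+J)].
$$

To reach the form printed in [1], write $Z_2$ as a sum of $M$ independent indicators $X_m$. Conditioning on $X_m$ gives

$$
E[(X_m-p_2)\log Z_2!]=p_2(1-p_2)\,E[\log(1+J)].
$$

Summing over $m$ and using (6), we recover Theorem 5 and Lemma 1 of [1]:

**Theorem 2.** *For exponential first passage with rate $\lambda$ and i.i.d. launches with distribution (4),*

$$
H(\Omega\mid\vec{\mathbf S},\mathbf T)=E[\log Z_1!]+\frac{\lambda\tau}{1-p_2}\,E\big[(Z_2-Mp_2)\log Z_2!\big],
$$

*where $Z_i\sim\mathrm{Bin}(M,p_i)$, and*

$$
I(\vec{\mathbf S};\mathbf T)=M\log\Big(1+\frac{\lambda\tau}{e}\Big)-\log M!+H(\Omega\mid\vec{\mathbf S},\mathbf T).
$$

## 6 Discussion & Conclusion

The proof gives the series in (1) a direct meaning. A quantum launched while $k$ others are in flight multiplies the number of admissible permutations by $1+k$, and under uniform launches $k$ is asymptotically Poisson. In [1], a binomial mixture of this kind appears as $\bar\Gamma_{M,\ell}/M$ after the order-statistic densities have been summed over all ranks. Following one labeled quantum produces it at once.

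The delay distribution enters the proof of Theorem 1 twice: through the expected total delay in (2), and through the limiting mean number of quanta in flight. Both depend only on the mean delay, which is why the bound extends beyond the exponential case.

As in [1], capacity here means limiting maximum mutual information per quantum, and the mean delay must be finite. Theorem 1 is a lower bound only. We do not claim that it is tight or that independent launches are optimal.
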